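\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cN}{\mathcal N}

\title{The reach of the U-lemma: necessary conditions for semidefinite hidden convexity in non-Euclidean norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Euclidean norm, the trust-region subproblem, the $p$-regularized subproblem with rational $p>2$ and the backward error problem have semidefinite reformulations. We prove converses that apply to reformulations of every size. If the trust-region subproblem over a $C^\infty$ convex body of dimension at least $745$ has one, then a dense set of boundary points lies on exactly ellipsoidal sections of codimension at most $741$. If any of the three problems has one for a norm whose $d$-th power is a polynomial, and the dimension is large in terms of $d$ and $p$, then the norm depends only on one quadratic form and on linear forms whose number is bounded in terms of $d$. If such a norm also has an irreducible isometry group, it must be Euclidean. For other norms we do not show that our conditions are sufficient.
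\end{abstract}

\section{Introduction}
Farkas lemma \cite{F} and its nonlinear version certify that a convex system has no solution. The S-lemma \cite{Y,PT} does the same for two quadratic inequalities, convex or not. Yang, Xia and Wang \cite{YXW} merged the two into the U-lemma, which treats the inequalities $f(x)+q_0(z)<0$ and $g(x)+q_1(z)\le0$ with $f,g$ quadratic and $q_0,q_1$ convex. With it they convexified the $p$-regularized subproblem and the backward error criterion, and they called for further extensions.

In both applications the nonquadratic term is a function of the Euclidean norm. It is natural to ask which other norms allow such hidden convexity. Some extensions of the S-lemma do change the geometry, for instance by cutting the ball with non-intersecting half-spaces \cite{SZ,BY}, but these keep a spherical boundary piece. Problems built from any fixed number of quadratics can be decided in polynomial time \cite{GP}, so computational hardness cannot settle the question.

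The closest negative results start with Scheiderer \cite{S18}. He gave a sums-of-squares criterion for semidefinite representability and used infinitesimal rescaling to show that many cones of nonnegative polynomials violate it. Fawzi \cite{Fa} applied the method to separable states, and Bodirsky, Kummer and Thom \cite{BKT} extended it to copositive matrices. Zhu and Cartis \cite{ZC,CZ} proved that one particular relaxation, by sums of squares, is exact under strong Euclidean regularization, and they observed that separable regularizers behave differently. Our setting differs from these. The input is only a quadratic, the norm is fixed, and every semidefinite program is allowed.

The aim of this paper is to show that in high dimension the shape of the U-lemma, with a \emph{single} quadratic form inside the nonlinear term, is forced. We prove the following.
\begin{itemize}
\item If the trust-region subproblem over a convex body in $\R^n$, $n\ge75$, has a semidefinite reformulation, then every positively curved $C^3$ piece of the boundary passes an explicit rank test on third derivatives (Theorem \ref{test}).
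\item If moreover the boundary is $C^\infty$ and $n\ge745$, then ellipsoidal sections of codimension at most $741$ pass through a dense set of boundary points (Theorem \ref{sections}).
\item Let $\nu^d$ be a polynomial and let $n$ be large in terms of $d$ and $p$. A reformulation of the trust-region, $p$-regularized or backward error problem for the norm $\nu$ forces $\nu^d=\Phi(\|x\|^2,z)$ in suitable coordinates, with $\dim z$ bounded in terms of $d$ (Theorems \ref{poly}, \ref{prs} and \ref{be}). When the isometry group is irreducible this gives an exact classification (Corollary \ref{iff}).
\end{itemize}
No complexity assumption is used. In particular, $(\|x'\|^4+\|x''\|^4)^{1/4}$ on two large blocks gives problems that can be decided in polynomial time and have no semidefinite reformulation of any size.

The rescaling idea comes from \cite{S18,Fa}. What we add is one quartic in six variables that is positive but not a sum of squares, together with a proof that it appears as a limit wherever the rank test fails.

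Section 2 collects definitions and known tools. Section 3 proves the rank test and its geometric consequences. Section 4 treats the two applications of \cite{YXW}, and Section 5 states what remains open.

\section{Preliminaries}
We write $\|\cdot\|$ for the Euclidean norm, $\nu$ for a general norm on $\R^n$ and $B_\nu$ for its unit ball. We call $\nu$ a \emph{polynomial norm of degree $d$} if $\nu^d$ is a form of degree $d$ \cite{AKH}. The derivative in the direction $e$ is $\partial_e$. A quadratic is a polynomial of degree at most two, and SOS means sum of squares. The SOS of elements of a finite-dimensional space of functions form a closed cone. A semialgebraic function on an open set is analytic on a dense open subset, and it is analytic everywhere if it is $C^\infty$ \cite{BCR}.

A set is \emph{semidefinite representable} (SDr) if it is a linear image of the solution set of a linear matrix inequality. Such sets are semialgebraic, and their affine slices and dual cones are again SDr. For a convex body $B$ and a function $\psi$ on $\R^n$, put
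\[
K(B)=\{f\text{ quadratic}: f\ge0\text{ on }B\},\qquad
K(\psi)=\{f\text{ quadratic}: f+\psi\ge0\text{ on }\R^n\}.
\]
The optimal values of $\min_B f$ and $\min(f+\psi)$ are $\sup\{t:f-t\in K\}$ for the respective set $K$. We say that the problem \emph{has a semidefinite reformulation} if $K$ is SDr. The representation may have any size and may depend on $B$ or $\psi$ in any way.

The Euclidean case follows from the S-lemma and the U-lemma.
\begin{theorem}[\cite{Y,YXW}]\label{euclid}
Let $f$ be quadratic, let $p>2$, and put $c_p=(2/p)^{2/(p-2)}-(2/p)^{p/(p-2)}$. All inequalities below are required for every $x$.
\begin{itemize}
\item[(i)] $f\in K(B_{\|\cdot\|})$ iff $f+\lambda\|x\|^2\ge\lambda$ for some $\lambda\ge0$.
\item[(ii)] $f\in K(\|\cdot\|^p)$ iff $f+\lambda\|x\|^2\ge c_p\lambda^{p/(p-2)}$ for some $\lambda\ge0$.
\item[(iii)] $f\in K(-(\|\cdot\|+1)^2)$ iff $f-\lambda\|x\|^2\ge\lambda/(\lambda-1)$ for some $\lambda>1$.
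\end{itemize}
These sets are therefore SDr, provided in (ii) that $p$ is rational.
\end{theorem}

The next statement is \cite[Theorem 3.4]{S18}, composed with a semialgebraic section of the map constructed there.
\begin{theorem}[Scheiderer]\label{sch}
Let $S$ be semialgebraic with SDr closed convex hull. There is a finite-dimensional space $U$ of semialgebraic functions on $S$ such that every affine function that is nonnegative on $S$ is an SOS of elements of $U$.
\end{theorem}

We also use three classical theorems.
\begin{theorem}[Borsuk--Ulam for products \cite{FH}]\label{bu}
Consider finitely many continuous real functions on $(S^{m-1})^k$. Suppose that each is even or odd in every argument and is odd in at least one. If for each argument fewer than $m$ of the functions are odd in it, then they have a common zero.
\end{theorem}
Indeed, the functions form a section of a sum of line bundles over $(\R P^{m-1})^k$, whose top Stiefel--Whitney class is nonzero in $\mathbb F_2[t_1,\dots,t_k]/(t_1^m,\dots,t_k^m)$.

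\begin{theorem}[Maschke--Pick--Berwald \cite{NP}]\label{mpb}
Let $\Sigma$ be a connected smooth hypersurface of dimension at least two with positive curvature. Suppose that, when $\Sigma$ is written as a graph over any of its tangent hyperplanes, the cubic Taylor term is divisible by the quadratic one. Then $\Sigma$ lies in a quadric.
\end{theorem}

\begin{theorem}[Dvoretzky \cite{MS}]\label{dv}
Given $k$ and $\eta>0$, every normed space of sufficiently large dimension has a $k$-dimensional subspace on which the norm is within a factor $1+\eta$ of a Euclidean norm.
\end{theorem}

\section{A converse to the U-lemma}
We need four lemmas. The first two turn a reformulation into a statement about polynomial SOS.

\begin{lemma}\label{cert}
If $K(B)$ is SDr, then $B$ is semialgebraic, and there is a finite-dimensional space $U$ of semialgebraic functions on $B$ such that every $f\in K(B)$ is an SOS of elements of $U$. If $\psi$ is semialgebraic and $K(\psi)$ is nonempty and SDr, the same holds on $\R^n$ for the functions $f+\psi$, $f\in K(\psi)$.
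\end{lemma}
\begin{proof}
The body $B=\{x:f(x)\ge0\ \forall f\in K(B)\}$ is semialgebraic. The closed convex hull of $\{(x,xx^T):x\in B\}$ is an affine slice of the dual cone of $K(B)$. Likewise, the closed convex hull of $\{(x,xx^T,t):t\ge\psi(x)\}$ is an affine slice of the dual cone of $K(\psi)\times\{1\}$. Here the valid inequalities that do not involve $t$ are limits of those that do, since $K(\psi)\ne\emptyset$. Now apply Theorem \ref{sch}.
\end{proof}

\begin{lemma}\label{zoom}
Let $U$ be a finite-dimensional space of functions analytic near $0\in\R^N$. Let $W,W':\R^6\to\R^N$ be linear, and put $x_\eps(\xi)=\eps(W+\eps W')\xi$. Suppose that each $F_\eps$ is an SOS of elements of $U$, and that $F_\eps\circ x_\eps$ converges to a polynomial uniformly on the unit ball as $\eps\downarrow0$. Then the limit is an SOS of polynomials.
\end{lemma}
\begin{proof}
Let $\mathcal A$ consist of the functions $w(\eps,\xi)$ that are analytic for small $\eps$ and $\|\xi\|\le1$ and whose Taylor coefficients in $\eps$ are polynomials in $\xi$. It contains $u\circ x_\eps$ for every $u\in U$. Consider the span of these functions over the field of meromorphic germs in $\eps$. Choose a basis $w_1,\dots,w_r\in\mathcal A$ of this span and points $\xi_1,\dots,\xi_r$ such that $\det(w_i(\eps,\xi_j))$ has the least possible order at $\eps=0$. This order is finite.

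The polynomials $w_i(0,\cdot)$ are linearly independent. Otherwise a nontrivial constant combination of the $w_i$ is divisible by $\eps$ in $\mathcal A$, and exchanging the quotient for one of the $w_i$ lowers the order.

For small $\eps>0$ we have $F_\eps\circ x_\eps=w^TG_\eps w$ with $G_\eps\succeq0$. The matrices $\int ww^T$, integrated over the unit ball, tend to a positive definite matrix. Hence $G_\eps$ is bounded, and any limit point gives the required SOS.
\end{proof}

The third lemma supplies the obstruction. It rests on the familiar fact that nonnegative functions on a singular curve need not be SOS \cite{S00}. Write $\xi=(y,v)\in\R^3\times\R^3$.

\begin{lemma}\label{quartic}
There are $\alpha\in\R$, a linear form $\ell_0$, a quadratic $F_2$ and $\delta_0>0$ such that
\[
F=\|\xi\|^4+F_3+F_2,\qquad F_3=\alpha\,y_1\langle y,v\rangle+\ell_0(\xi)\|\xi\|^2,
\]
has the following properties. We have $F\ge2\delta_0(1+\|\xi\|^4)$, and $F+D$ is not an SOS for any quartic form $D$ with $|D|\le\delta_0\|\xi\|^4$.
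\end{lemma}
\begin{proof}
Put $a=y_1-y_2$, $b=y_1+y_2$ and $h=\|y\|^2+\delta\|v\|^2$ for $0\le\delta\le1$. With $e_1=(1,0,0)$, define
\begin{align}
N_\delta&=\big\|v+y_1y-\tfrac h2e_1\big\|^2+\delta y_1^2\|v\|^2+(h-a)^2+v_1^2\label{N1}\\
&=\|v\|^2+2y_1\langle y,v\rangle-v_1h+\tfrac14h^2+(h-a)^2+v_1^2.\label{N2}
\end{align}
Since $|a|,|b|\le h/2+1$, formula \eqref{N1} gives
\[
h\le2\sqrt{N_\delta}+2,\qquad\|v\|\le\sqrt{N_\delta}+\tfrac32h,\qquad|b|\le\sqrt{N_\delta}+2.
\]
Thus the sets $\{N_\delta\le4\}$ lie in a fixed compact set, and $N_\delta+b>0$ outside them.

On the zero set of $N_0$ we have $v=\frac12\|y\|^2e_1-y_1y$, $a=\|y\|^2$ and $ab=y_3^2$. Hence $b\ge0$ there. Given $\eta>0$, compactness provides $\Lambda\ge1$ such that $\Lambda N_\delta+b+\eta$ is positive on $\R^6$ for $\delta=0$, and then for all small $\delta>0$.

Suppose that all these polynomials with $\delta>0$ are SOS. By closedness, so are those with $\delta=0$. The zero set of $N_0$ contains the cuspidal curve
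\[
(b,y_3,a)=\frac{2}{(1+\tau^2)^2}(\tau^2,\tau^3,\tau^4),\qquad v=\tfrac12\|y\|^2e_1-y_1y.
\]
On this curve $b+\eta$ is an SOS of quadratics in $\xi$ for every $\eta>0$. By closedness again, $b=\sum P_j^2$ on the curve, with $P_j$ quadratic. Each $P_j$ vanishes at $\tau=0$, and $\xi(\tau)=O(\tau^2)$. So $b=O(\tau^4)$, which is false.

Therefore some $\Lambda N_\delta+b+\eta$ with $\delta>0$ is positive and not an SOS. By \eqref{N2}, its quartic part is $\frac54\Lambda h^2$, and its cubic part is $2\Lambda y_1\langle y,v\rangle$ plus a linear form times $h$. Rescaling $v$ and the polynomial gives $F$. The constant $\delta_0$ exists because $F>0$ and the SOS cone is closed.
\end{proof}

The last lemma finds $F_3$ inside other cubics. Borsuk--Ulam arguments for annihilating odd polynomials are standard; see \cite{DK}.

\begin{lemma}\label{cubic}
Let $C$ be a cubic form on a space $V$, and let $T\subseteq V$ be a subspace of dimension $N\ge74$. For $e\in V$, let $Q_e$ be the restriction of $\partial_eC$ to $T$. Suppose that $Q_{e_0}\succ0$ and that $\rank(Q_e-\theta Q_{e_0})>36$ for all $\theta\in\R$. Then there are linear maps $W:\R^6\to T$ and $W':\R^6\to V$ with
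\[
Q_{e_0}(W\xi)=\|\xi\|^2,\qquad C\circ(W+\eps W')=\eps F_3+O(\eps^2).
\]
\end{lemma}
\begin{proof}
Use $Q_{e_0}$ as the squared norm on $T$, and let $\lambda_1\le\dots\le\lambda_N$ be the eigenvalues of $Q_e$. The hypothesis gives $\lambda_{19}<\lambda_{N-18}$.

For $i\le18$, the plane of the eigenvectors numbered $i$ and $38-i$ contains a unit vector on which $Q_e=\lambda_{19}$. Together with the $19$th eigenvector, these vectors span a $19$-dimensional space $T_-$ on which $Q_e=\lambda_{19}Q_{e_0}$. The top $37$ eigenvectors similarly give a $19$-dimensional space $T_+$ on which $Q_e=\lambda_{N-18}Q_{e_0}$. The two spaces are orthogonal for both forms. So a linear combination $e'$ of $e$ and $e_0$ satisfies $Q_{e'}=\pm\frac12Q_{e_0}$ on $T_\pm$.

Let $u_1,u_2,u_3$ range over the unit sphere of $T_+$ and $u_4,u_5,u_6$ over that of $T_-$. Consider the $56$ polarized values $C(u_i,u_j,u_k)$, $i\le j\le k$, and the six inner products within the two triples. Exactly $1+5+10+2=18$ of these functions are odd in a given $u_i$. By Theorem \ref{bu} they have a common zero. There put
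\[
W\xi=\frac1{\sqrt2}\sum_{i=1}^3\big((y_i+v_i)u_i+(y_i-v_i)u_{i+3}\big),\qquad
W'\xi=\alpha y_1e'+\ell_0(\xi)e_0.
\]
Then $C\circ W=0$, $Q_{e_0}(W\xi)=\|\xi\|^2$ and $Q_{e'}(W\xi)=\langle y,v\rangle$. Expanding in $\eps$ proves the claim.
\end{proof}

\begin{theorem}[Rank test]\label{test}
Let $B\subset\R^n$ be a convex body with $n\ge75$ and $K(B)$ SDr. Suppose that near a boundary point $B$ is the epigraph of a $C^3$ function $\varphi$ with $\nabla^2\varphi\succ0$. Then for every $x$ in the domain of $\varphi$ and every direction $e$, there is $\theta\in\R$ such that
\[
\rank\big(\partial_e\nabla^2\varphi(x)-\theta\,\nabla^2\varphi(x)\big)\le36.
\]
\end{theorem}
\begin{proof}
Take $U$ from Lemma \ref{cert}. The conclusion is a closed condition on $x$. So we may work at a point near which $\varphi$ and all the functions $u(x,\varphi(x))$, $u\in U$, are analytic. Choose affine coordinates $(x,t)$ in which this point is the origin and
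\[
\varphi(x)=\|x\|^2+C(x)+D(x)+O(\|x\|^5),
\]
with $C$ cubic and $D$ quartic. On $B$ we have $t\ge0$, with equality only at the origin. By compactness there is $M$ such that $\|x\|^2\le Mt$ and $t-\|x\|^2\ge C(x)-Mt^2$ on $B$. After the substitution $(x,t)\to(\kappa x,\kappa^2t)$ with small $\kappa>0$, we may assume
\begin{equation}\label{global}
\|x\|^2\le Mt,\quad t-\|x\|^2\ge C(x)-\tfrac12t^2\quad\text{on }B,\qquad |D(x)|\le\delta_0\|x\|^4.
\end{equation}

Suppose that the conclusion fails at the origin. Apply Lemma \ref{cubic} to the cubic $C(x)+t\|x\|^2$, with $T=\{t=0\}$ and $e_0=(0,1)$. Denote the two components of $W'$ by $W_1$ and $l$, and put $x_\eps(\xi)=\eps(W+\eps W_1)\xi$. Then $W$ is an isometry and
\begin{equation}\label{Ceps}
\eps^{-4}C(x_\eps(\xi))=F_3(\xi)-l(\xi)\|\xi\|^2+O(\eps\|\xi\|^3).
\end{equation}
On the seven-dimensional subspace $E_\eps$ of points $(x,t)=(x_\eps(\xi),\eps^2s)$, define the quadratic
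\[
f_\eps=s^2+s\,l(\xi)+F_2(\xi)+\eps^{-4}(t-\|x\|^2).
\]

We claim that $f_\eps>0$ on $B\cap E_\eps$ for small $\eps$. Otherwise, take points with $f_\eps\le0$ along a sequence $\eps\to0$. By \eqref{global} and \eqref{Ceps},
\[
\|\xi\|^2\le2Ms,\qquad f_\eps\ge\tfrac12s^2-O(1+s^{3/2}).
\]
So $(\xi,s)$ is bounded, and we may assume that it converges. The last term of $f_\eps$ is then bounded above and below, which forces $s=\|\xi\|^2$ in the limit. The points tend to the origin, so they satisfy $t\ge\varphi(x)$. Hence $\liminf f_\eps\ge F(\xi)+D(W\xi)>0$, a contradiction.

Extend $f_\eps$ to a quadratic on $\R^n$ and add a large multiple of the squared distance to $E_\eps$. By compactness the result belongs to $K(B)$, so it is an SOS of elements of $U$. Its values at the boundary points $(x_\eps(\xi),\varphi(x_\eps(\xi)))$ converge to $F(\xi)+D(W\xi)$, uniformly for $\|\xi\|\le1$. By Lemma \ref{zoom} this polynomial is an SOS, contrary to Lemma \ref{quartic}.
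\end{proof}

\begin{corollary}\label{normtest}
Let $n\ge75$, $d>1$ and $\phi=\nu^d$. Suppose that $\phi$ is $C^3$ with $H=\nabla^2\phi\succ0$ on an open cone. If $K(B_\nu)$ is SDr, then at every point of this cone
\begin{equation}\label{R}
\min_{\theta\in\R}\rank(\partial_eH-\theta H)\le38\qquad\text{for all }e\in\R^n.
\end{equation}
\end{corollary}
\begin{proof}
Let $\phi(x)=1$ and $T_x=\nabla\phi(x)^\perp$. Since $\partial_xH=(d-2)H$, we may take $e\in T_x$. Write the unit sphere as $x+w-\varphi(w)x$ with $w\in T_x$. Since $Hx=(d-1)\nabla\phi$, we get
\[
d\,\varphi(w)=\tfrac12H(w,w)+\tfrac16D^3\phi(x)[w,w,w]+o(\|w\|^3).
\]
Theorem \ref{test} bounds the rank on $T_x$ by $36$. Passing from a hyperplane to $\R^n$ adds at most $2$.
\end{proof}

\begin{remark}
For $\phi=\sum|x_i|^q$ and $x$ in the open positive orthant, $H^{-1}\partial_eH=(q-2)\operatorname{diag}(e_i/x_i)$. So for $1<q<\infty$ and $n\ge75$, the trust-region subproblem in $\ell_q^n$ has a semidefinite reformulation if and only if $q=2$.

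For $\phi=\|x'\|^4+\|x''\|^4$ on $\R^m\times\R^m$ and $e=(x',0)$, the eigenvalues of $H^{-1}\partial_eH$ are $2$ and $0$, each of multiplicity $m$. So there is no reformulation for $m\ge39$. Yet membership of a rational quadratic in $K(B_\nu)$ can be decided in polynomial time by \cite{GP}, because only a fixed number of quadratics is involved.
\end{remark}

We now integrate the rank test. The following observation is used twice.
\begin{lemma}\label{span}
Let $G:\R^N\to\R^N$ be a homogeneous polynomial map of degree $j\ge1$ whose Jacobian has rank at most $r$ everywhere. Then its values span a space of dimension at most $\binom{r+j-1}{j}$.
\end{lemma}
\begin{proof}
We may assume $G\ne0$. Choose $x$ with $G(x)\ne0$ at which the rank is maximal. By Euler's identity $x\notin\ker DG(x)$, so this kernel has a linear complement $L$ containing $x$. By the constant rank theorem, $G(L)$ contains the image of a neighborhood of $x$. Hence $G(L)$ spans the same space as $G(\R^N)$. On $L$, the map $G$ is a combination of the monomials of degree $j$ in at most $r$ variables.
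\end{proof}

\begin{theorem}[Ellipsoidal sections]\label{sections}
Let $B\subset\R^n$ be a convex body with $C^\infty$ boundary, where $n\ge745$, and let $K(B)$ be SDr. Then every point of a dense subset of $\partial B$ lies in an affine subspace $E$ of codimension at most $741$ such that $E$ meets the interior of $B$ and $B\cap E$ is an ellipsoid.
\end{theorem}
\begin{proof}
The boundary is smooth and semialgebraic, hence analytic. So its curvature is positive on a dense open subset. There write $B$ locally as the epigraph of $\varphi$, and put $H=\nabla^2\varphi$.

The number $\theta=\ell(e)$ in Theorem \ref{test} is unique and linear in $e$, because no nonzero multiple of $H$ has rank at most $108$. Define a symmetric trilinear form $C$ by
\begin{equation}\label{split}
D^3\varphi(a,b,c)=C(a,b,c)+\ell(a)H(b,c)+\ell(b)H(a,c)+\ell(c)H(a,b).
\end{equation}
Every $C(a,\cdot,\cdot)$ has rank at most $38$. Lemma \ref{span}, applied to $a\mapsto C(a,a,\cdot)$, shows that
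\[
\cN=\{u:C(u,\cdot,\cdot)=0\}
\]
has codimension at most $\binom{39}2=741$. In particular $\dim\cN\ge3$. These data are semialgebraic in $x$, so we may restrict to a dense open set on which $\ell$ and $\cN$ are analytic.

Put $P(a,b)=(\partial_a\ell)(b)-\ell(a)\ell(b)$. Differentiating \eqref{split} and using the symmetry of $D^4\varphi$ gives
\begin{align}
0={}&(\partial_aC)(b,c,w)-(\partial_bC)(a,c,w)+\ell(b)C(a,c,w)-\ell(a)C(b,c,w)\nonumber\\
&+\big(P(a,b)-P(b,a)\big)H(c,w)+P(a,c)H(b,w)+P(a,w)H(b,c)\label{codazzi}\\
&-P(b,c)H(a,w)-P(b,w)H(a,c).\nonumber
\end{align}
For a vector field $v$ in $\cN$ we have $(\partial_aC)(v,\cdot,\cdot)=-C(\partial_av,\cdot,\cdot)$. So $\partial_aC$ vanishes when two of its arguments lie in $\cN$.

Let $u,v\in\cN$ be nonzero and $H$-orthogonal. Taking $a=u$ and $b=c=w=v$ in \eqref{codazzi} gives $3P(u,v)=P(v,u)$. Exchanging $u$ and $v$ then gives $P(u,v)=0$. Next take $a=u$, $c=v$, and $b,w$ $H$-orthogonal to $\cN$. This gives $C(\partial_uv,b,w)=0$, so $\partial_uv\in\cN$.

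The class of $\partial_uv$ modulo $\cN$ depends bilinearly on the values of $u$ and $v$ at the point, and it vanishes on orthogonal pairs. Therefore there is a vector field $m$ with
\[
\partial_uv\equiv H(u,v)\,m\pmod{\cN}\qquad\text{for all fields }u,v\text{ in }\cN.
\]
In particular $\cN$ is integrable.

Lift a leaf to $\partial B$. Put $\hat v=(v,\partial_v\varphi)$ for $v\in\cN$, let $\hat\cN$ be the space of these vectors, and put $\hat m=(m,\partial_m\varphi+1)$. Then $\partial_u\hat v\equiv H(u,v)\hat m$ modulo $\hat\cN$. Given $u$, choose $v\ne0$ in $\cN$ orthogonal to it. The identity $\partial_u\partial_v\hat v-\partial_v\partial_u\hat v=\partial_{[u,v]}\hat v$ shows that $\partial_u\hat m\in\hat\cN+\R\hat m$. So the space $\hat\cN+\R\hat m$ is constant along the leaf.

The lifted leaf is thus an open subset of $\partial B\cap E$, for an affine subspace $E$ that is transversal to $\partial B$ and has codimension at most $741$. By \eqref{split}, the graph of this section over its tangent space at a point of the leaf has the expansion
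\[
\tfrac12H(u,u)\big(1+\ell(u)+H(u,m)\big)+O(\|u\|^4),\qquad u\in\cN.
\]
By Theorem \ref{mpb}, the leaf lies in a quadric of $E$. Since $\partial B\cap E$ is connected, analytic and compact, it is an ellipsoid.
\end{proof}

For polynomial norms we obtain a global normal form. Put $k(d)=\binom{39d-77}{d-1}$.

\begin{theorem}[Converse to the U-lemma]\label{poly}
Let $\nu$ be a polynomial norm of degree $d\ge4$ on $\R^n$, with $n\ge k(d)+2$. Suppose that $K(B_\nu)$ is SDr or, more generally, that $H=\nabla^2\nu^d$ is positive definite and satisfies \eqref{R} on a nonempty open set. Then there are $k\le k(d)$, a polynomial $\Phi$ and linear coordinates $(x,z)\in\R^{n-k}\times\R^k$ such that
\begin{equation}\label{form}
\nu(x,z)^d=\Phi(\|x\|^2,z).
\end{equation}
\end{theorem}
\begin{proof}
Put $\phi=\nu^d$. We have $H\succ0$ near a point of $B_\nu$ farthest from the origin. So by Corollary \ref{normtest} the first hypothesis implies the second.

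The minimizer $\theta(x,e)$ in \eqref{R} is unique and semialgebraic. Hence it is analytic on a product $O_1\times O_2$ of nonempty open sets. Fix $x_0\in O_1$, and choose coordinates with $H(x_0)=I$. For $e\in O_2$ and small $t$, put
\[
M(t)=\exp\Big(-\int_0^t\theta(x_0+se,e)\,ds\Big)H(x_0+te).
\]
Then $\rank M'(t)\le38$. Any linear combination of $M'(0),\dots,M^{(d-2)}(0)$ is a limit of linear combinations of $d-2$ values of $M'$. So its rank is at most $r=38(d-2)$.

Since $H$ has degree $d-2$, Taylor's formula expresses $H(x_0+e)$ as a linear combination of $M(0)=I$ and these derivatives. Thus, for $x$ in an open set, $H(x)$ has an eigenvalue of multiplicity at least $n-r>n/2$.

Factor $\det(\lambda I-H(x))$ in $\R[x][\lambda]$. For generic $x$, the roots of the distinct irreducible factors are simple and distinct. So one factor has multiplicity at least $n-r$, and it must have degree one in $\lambda$. It equals $\lambda-\mu(x)$, where $\mu$ is a form of degree $d-2$. It follows that $\rank(H(x)-\mu(x)I)\le r$ for all $x$.

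The map $G(x)=\nabla\phi(x)-\mu(x)x$ is homogeneous of degree $d-1$, and its Jacobian has rank at most $r+1$. By Lemma \ref{span} its values span a space $Z$ of dimension at most $\binom{r+d-1}{d-1}=k(d)$. If $\Omega$ is skew-symmetric and vanishes on $Z$, then
\[
\langle\nabla\phi(x),\Omega x\rangle=\mu(x)\langle x,\Omega x\rangle+\langle G(x),\Omega x\rangle=0.
\]
So $\phi$ is invariant under the rotations of $Z^\perp$. Since $\dim Z^\perp\ge2$, this gives \eqref{form}.
\end{proof}

\begin{remark}
Under \eqref{form}, the unit ball is given by $\|x\|^2+q_1(z)\le0$ with $z$ in a convex set $\Omega\subset\R^k$. This is the shape of the constraint in the U-lemma, although $q_1$ need not be convex.
\end{remark}

\section{Applications}
We turn to the two nonquadratic problems of \cite{YXW}, now posed in a polynomial norm. Both are unconstrained. So the quadratics that we construct must give valid inequalities on all of $\R^n$, and no compact body is available to help. We obtain this from Dvoretzky's theorem.

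\subsection{The $p$-regularized subproblem}
For $p>2$ and a quadratic $f$, consider
\[
(p\text{-RS})\qquad\min_{x\in\R^n}\ f(x)+\nu(x)^p.
\]
Its reformulations are the semidefinite representations of $K(\nu^p)$.

\begin{theorem}\label{prs}
For every even $d\ge4$ and every $p>2$ there is $n_0$ with the following property. If $\nu$ is a polynomial norm of degree $d$ on $\R^n$, $n\ge n_0$, and $K(\nu^p)$ is SDr, then $\nu$ has the form \eqref{form} with $k\le k(d)$.
\end{theorem}
\begin{proof}
We treat two functions $\psi=\gamma(\nu^2)$ at once, since the second is needed in the next subsection:
\[
\gamma(s)=c\,s^{p/2},\ \ m=p,\qquad\text{or}\qquad\gamma(s)=-c(\sqrt s+1)^2,\ \ m=2.
\]
In both cases $\gamma''>0$ and $\gamma'\ne0$ for $s>0$. We choose $c>0$ so that $\gamma''(1)=2$.

Assume that $K(\psi)$ is SDr. The function $\psi$ is semialgebraic. This is clear in the second case, and in the first it follows from $\psi=\sup_{f\in K(\psi)}(-f)$. Take $U$ from Lemma \ref{cert}, and put $\phi=\nu^d$ and $H=\nabla^2\phi$.

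\smallskip
\emph{Step 1: nearly Euclidean forms.} For a positive definite form $\pi$ of degree $d$ on $\R\times\R^6$, put $\chi(\zeta)=\gamma(\pi(1,\zeta)^{2/d})$. Let $\chi_j$ be its Taylor term of degree $j$ at $0$, and put $\chi_{\le j}=\chi_0+\dots+\chi_j$. We claim that there are $r_0,c_0>0$ and an open neighborhood $\mathcal O$ of $\pi_*(s,\zeta)=(s^2+\|\zeta\|^2)^{d/2}$ such that every $\pi\in\mathcal O$ satisfies
\begin{align}
\big|\chi-\chi_{\le3}-\|\zeta\|^4\big|&\le\delta_0\|\zeta\|^4&&(\|\zeta\|\le r_0),\label{near}\\
\chi-\chi_{\le2}&\ge c_0\|\zeta\|^m&&(\|\zeta\|\ge r_0).\label{far}
\end{align}
For $\pi_*$ we have $\chi=\gamma(1+\|\zeta\|^2)$ and $\chi_4=\|\zeta\|^4$. So \eqref{near} follows from Taylor's theorem and continuity in $\pi$.

For \eqref{far}, note that $(\chi-\chi_{\le2})/\|\zeta\|^m$ extends continuously, jointly with $\pi$, to the compactification of $\{\|\zeta\|\ge r_0\}$ by a sphere at infinity. For $\pi_*$ it is positive at finite points by the strict convexity of $\gamma$, and it equals $c$ at infinity. The claim follows by compactness.

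\smallskip
\emph{Step 2: round pairs.} For $x\ne0$, put $T_x=\nabla\phi(x)^\perp$, let $C$ be the cubic Taylor term of $\psi$ at $x$, and put $e_0=x/4$. The chain rule and homogeneity give two facts about the restrictions to $T_x$:
\begin{itemize}
\item $\partial_{e_0}C$ is a multiple of $H$;
\item $\partial_eC$ is a nonzero multiple of $\partial_eH$ for $e\in T_x$.
\end{itemize}
If $\nu=\|\cdot\|$ and $\|x\|=1$, then $\partial_{e_0}C(w)=\|w\|^2$ on $T_x$.

Let $T\subseteq T_x$ have dimension $74$. Call $(x,T)$ \emph{round} if $\partial_{e_0}C$ is positive definite on $T$ and the form $\phi(sx+W\zeta)$ belongs to $\mathcal O$ for every $W:\R^6\to T$ that is isometric for $\partial_{e_0}C$. This is an open condition on the pair.

Round pairs exist when $n$ is large in terms of $d$ and $\gamma$. Indeed, Theorem \ref{dv} gives a $75$-dimensional subspace $L$ on which $\phi$ is uniformly close to $\|\cdot\|^d$, for some Euclidean norm. Both are forms of degree $d$, so their coefficients are close as well. Take a unit vector $x\in L$ and $T=L\cap T_x$.

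\smallskip
\emph{Step 3: the rank test on a round pair.} Let $(x,T)$ be round, let the elements of $U$ be analytic near $x$, and let $e\in T_x$. We show that $\partial_eH-\theta H$ has rank at most $36$ on $T$ for some $\theta$.

If not, Lemma \ref{cubic} provides $W$ and $W'$. Put $W_\eps=W+\eps W'$. For small $\eps$ the form $\phi(sx+W_\eps\zeta)$ lies in $\mathcal O$. Its function $\chi(\zeta)=\psi(x+W_\eps\zeta)$ has $\chi_3=\eps F_3+O(\eps^2)$. Define a quadratic on the affine subspace $E=x+W_\eps\R^6$ by
\[
f_\eps(x+W_\eps\zeta)=-\chi_{\le2}(\zeta)+\eps^4F_2(\zeta/\eps).
\]
For $\|\zeta\|\le r_0$ and $\xi=\zeta/\eps$, inequality \eqref{near} gives
\[
\eps^{-4}(f_\eps+\psi)\ge F(\xi)-\delta_0\|\xi\|^4-O(\eps\|\xi\|^3)>0.
\]
For $\|\zeta\|\ge r_0$, inequality \eqref{far} gives $f_\eps+\psi\ge(c_0-O(\eps^2))\|\zeta\|^m$.

Extend $f_\eps$ to a quadratic on $\R^n$ and add $\Lambda\operatorname{dist}(\cdot,E)^2$. For large $\Lambda$ the result belongs to $K(\psi)$. If $m>2$, this follows by compactness, since $f_\eps+\psi$ is positive outside a bounded set. If $m=2$, divide $f_\eps+\psi$ and $\operatorname{dist}(\cdot,E)^2$ by $1+\|\cdot\|^2$. Both quotients extend continuously to the compactification of $\R^n$ by a sphere at infinity, and the first is positive where the second vanishes. So compactness applies again.

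Thus $\eps^{-4}(f_\eps+\psi)$ is an SOS of elements of $U$. Its values at $x+\eps W_\eps\xi$ converge uniformly for $\|\xi\|\le1$ to $F+D$, where $D$ is a quartic form with $|D|\le\delta_0\|\xi\|^4$ by \eqref{near}. This contradicts Lemmas \ref{zoom} and \ref{quartic}.

\smallskip
\emph{Step 4: from $T$ to $\R^n$.} We have $H\succ0$ on a dense open set, since $H\succeq0$ and $\det H\not\equiv0$. So there is a nonempty open set of points $x$ at which $H\succ0$ and Step 3 applies to a nonempty open set of subspaces $T$. Fix such an $x$ and $e\in T_x$.

For these $T$, the restriction of $\partial_eH$ to $T$ has an eigenvalue of multiplicity at least $38$ relative to $H$. This is an algebraic condition on $T$, so it holds for every $74$-dimensional $T\subseteq T_x$. Take $T$ spanned by the $37$ lowest and the $37$ highest eigenvectors on $T_x$. The multiple eigenvalue $\theta$ occurs in both groups, so all the remaining eigenvalues equal $\theta$. Hence $\partial_eH-\theta H$ has rank at most $36$ on $T_x$.

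As in Corollary \ref{normtest}, this gives \eqref{R}. Theorem \ref{poly} completes the proof.
\end{proof}

\subsection{Backward error criterion}
Fix weights $\alpha,\beta>0$, and consider the normwise backward error problem \cite{RG}
\[
(\mathrm{BE})\qquad\inf_{x\in\R^n}\ \frac{\|Ax-b\|}{\alpha\,\nu(x)+\beta}.
\]
The criterion of \cite{YXW} has $\nu$ Euclidean, $\alpha=\|A\|$ and $\beta=\|b\|$. The optimal value is at least $t>0$ exactly when $\|Ax-b\|^2/t^2\in K(-(\alpha\nu+\beta)^2)$. Every member of this set is a positive quadratic, so it arises from some $A$ and $b$. By scaling we may take $\alpha=\beta=1$. We say that (BE) has a semidefinite reformulation if $K(-(\nu+1)^2)$ is SDr.

\begin{theorem}\label{be}
For every even $d\ge4$ there is $n_0$ with the following property. If $\nu$ is a polynomial norm of degree $d$ on $\R^n$, $n\ge n_0$, and $K(-(\nu+1)^2)$ is SDr, then $\nu$ has the form \eqref{form} with $k\le k(d)$.
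\end{theorem}
\begin{proof}
This is the second case in the proof of Theorem \ref{prs}.
\end{proof}

The next result covers, for example, all polynomial norms that are invariant under permutations and sign changes of the coordinates, and all unitarily invariant polynomial matrix norms.

\begin{corollary}\label{iff}
Fix an even $d\ge4$ and a rational $p>2$, and let $n$ be sufficiently large. Let $\nu$ be a polynomial norm of degree $d$ on $\R^n$ whose isometry group acts irreducibly. Then the following are equivalent:
\begin{itemize}
\item[(i)] the trust-region subproblem over $B_\nu$ has a semidefinite reformulation;
\item[(ii)] $(p\text{-RS})$ has a semidefinite reformulation;
\item[(iii)] $(\mathrm{BE})$ has a semidefinite reformulation;
\item[(iv)] $\nu$ is induced by an inner product.
\end{itemize}
\end{corollary}
\begin{proof}
By Theorem \ref{euclid}, (iv) implies the other statements. Conversely, each of (i)--(iii) gives \eqref{form}.

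Use an inner product that is invariant under the isometry group $\Gamma$. It makes the two blocks in \eqref{form} orthogonal, and on the first block it is a multiple of the standard one. Let $V$ be a subspace of largest dimension whose rotations preserve $\phi=\nu^d$. Then $\dim V\ge n-k(d)>n/2$.

Invariance under the rotations of $V$ means that there is a function $\mu_V$ with
\[
\langle\nabla\phi(x),v\rangle=\mu_V(x)\langle x,v\rangle\qquad\text{for all }v\in V\text{ and generic }x.
\]
For $g\in\Gamma$, the space $gV$ has the same property and shares a nonzero vector with $V$. So $\mu_{gV}=\mu_V$ generically, and $V+gV$ has the property too. By maximality $gV=V$. Irreducibility gives $V=\R^n$, which is (iv).
\end{proof}

\section{Conclusion}
In high dimension, semidefinite hidden convexity for a polynomial norm requires the structure found in the U-lemma: one quadratic form, together with a number of variables bounded in terms of the degree. For the trust-region subproblem the rank test needs no assumption on the degree, and for smooth bodies it produces ellipsoidal sections of bounded codimension.

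We have not classified the norms of the form \eqref{form} with $k\ge1$. The simplest case that our method leaves undecided is that of bodies of revolution. It leads to the question whether a nonnegative polynomial $\|x\|^4+x_1^3+f(x)$, with $f$ quadratic, is always an SOS. We have not optimized the constants, and Theorems \ref{prs} and \ref{be} are proved only for polynomial norms.

\begin{thebibliography}{99}
\bibitem{AKH} Ahmadi, A.A., de Klerk, E., Hall, G.: Polynomial norms. SIAM J. Optim. 29, 399--422 (2019)
\bibitem{BCR} Bochnak, J., Coste, M., Roy, M.-F.: Real Algebraic Geometry. Springer (1998)
\bibitem{BKT} Bodirsky, M., Kummer, M., Thom, A.: Spectrahedral shadows and completely positive maps on real closed fields. arXiv:2206.06312
\bibitem{BY} Burer, S., Yang, B.: The trust region subproblem with non-intersecting linear constraints. Math. Program. 149, 253--264 (2015)
\bibitem{CZ} Cartis, C., Zhu, W.: When is polynomial optimization SoS-exact? Sufficient regularization and strict Gram representations. arXiv:2611.12697
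\bibitem{DK} Dol'nikov, V.L., Karasev, R.N.: Dvoretzky type theorems for multivariate polynomials and sections of convex bodies. Geom. Funct. Anal. 21, 301--318 (2011)
\bibitem{FH} Fadell, E., Husseini, S.: An ideal-valued cohomological index theory with applications to Borsuk--Ulam and Bourgin--Yang theorems. Ergodic Theory Dynam. Systems 8*, 73--85 (1988)
\bibitem{F} Farkas, J.: Theorie der einfachen Ungleichungen. J. Reine Angew. Math. 124, 1--27 (1902)
\bibitem{Fa} Fawzi, H.: The set of separable states has no finite semidefinite representation except in dimension $3\times2$. Commun. Math. Phys. 386, 1319--1335 (2021)
\bibitem{GP} Grigoriev, D., Pasechnik, D.V.: Polynomial-time computing over quadratic maps I: sampling in real algebraic sets. Comput. Complexity 14, 20--52 (2005)
\bibitem{MS} Milman, V.D., Schechtman, G.: Asymptotic Theory of Finite Dimensional Normed Spaces. Lecture Notes in Math. 1200, Springer (1986)
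\bibitem{NP} Nomizu, K., Pinkall, U.: Cubic form theorem for affine immersions. Results Math. 13, 338--362 (1988)
\bibitem{PT} P\'olik, I., Terlaky, T.: A survey of the S-lemma. SIAM Rev. 49, 371--418 (2007)
\bibitem{RG} Rigal, J.L., Gaches, J.: On the compatibility of a given solution with the data of a linear system. J. ACM 14, 543--548 (1967)
\bibitem{S00} Scheiderer, C.: Sums of squares of regular functions on real algebraic varieties. Trans. Amer. Math. Soc. 352, 1039--1069 (2000)
\bibitem{S18} Scheiderer, C.: Spectrahedral shadows. SIAM J. Appl. Algebra Geom. 2, 26--44 (2018); numbering as in arXiv:1612.07048
\bibitem{SZ} Sturm, J.F., Zhang, S.: On cones of nonnegative quadratic functions. Math. Oper. Res. 28, 246--267 (2003)
\bibitem{Y} Yakubovich, V.A.: S-procedure in nonlinear control theory. Vestnik Leningrad. Univ. 1, 62--77 (1971)
\bibitem{YXW} Yang, M., Xia, Y., Wang, S.: Unifying Farkas lemma and S-lemma: new theory and applications in nonquadratic nonconvex optimization. arXiv preprint (2021)
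\bibitem{ZC} Zhu, W., Cartis, C.: Sufficiently regularized nonnegative quartic polynomials are sum-of-squares. arXiv:2601.20418
\end{thebibliography}

\end{document}
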